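# Sharp Stability Conditions for Multi-Area Feedback-Based Optimization of Linearized Distribution Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-area controller of Farhat et al. coordinates distributed energy resources (DERs) through a tree of independently managed areas. Its known stability guarantee requires large regularization and a grid-wide bound on the gains. We strengthen this guarantee for the same controller and static linearized grid model. For arbitrary feeders and strongly convex costs, we give a weaker regularization condition, which is the best possible given the norm bounds it uses, and a gain condition that each area checks alone.

We then study the power tracking loop with lossless interface flows, separable costs and box limits. For symmetric DER responses and fixed delegation ratios, a recursion on one angle per area is necessary and sufficient for global exponential stability under all small gains and arbitrarily small positive regularization. Capping each area's delegated share below one half suffices at every depth, and one half is the exact threshold. A cap of one quarter suffices without symmetry. These guarantees survive small losses and sufficiently regularized voltage and current constraints, provided that the constraints hold at equilibrium or the costs are quadratic without capacity limits.

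**Index Terms:** feedback-based optimization, multi-area control, distributed energy resources, diagonal stability.

## I. Introduction

A distribution feeder can support the transmission grid only if its DERs are redispatched quickly, and these resources often belong to several operators. Farhat et al. [1] address this by dividing the feeder into a tree of control areas. Each area runs a regularized dual gradient controller on its own measurements and dispatches each child area as a virtual DER (VDER).

Their main theorem proves global exponential stability when regularization dominates the coupling between areas. Regularization also softens the constraints, so operators want little of it. We ask how much is needed, and when the areas can choose their gains independently.

*Literature Review:* A stability guarantee for this architecture should (i) cover the sampled, projected and saturating controller, (ii) allow small regularization, (iii) leave the gains to the individual areas, and (iv) come with a converse.

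The analyses in [2], [3] concern centralized controllers. The decentralized gradient controller of [4] is certified by a dominance condition. The theorem of [1] meets (i), but not (ii)–(iv). Heterogeneous gains are allowed in [5], for quadratic programs with enough regularization to restore monotonicity. Recent simulations of two- and three-level cascades of a related controller show that the tunings of different levels interact strongly [6].

For linear integral control, requirement (iii) leads to D-stability [7], [8]. Exact diagonal stability tests are known for cyclic [9] and rank-one [10] interconnections. From [9] we take the strategy of combining passive subsystems with diagonal weights, and our use of angles is in the spirit of small-phase analysis [11], [12]. Integral storage functions and the use of odd nonlinearities are classical [13], [14]. To our knowledge, no exact test was available for the hierarchy of [1], in which each area measures all of its descendants but commands only its children.

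*Statement of Contributions:* Theorem 1 improves the result of [1] in its full generality, with a worst-case sharp regularization condition and local gain bounds. Theorems 2 and 3 remove the lower bound on regularization for the lossless tracking loop with separable costs and box limits. Theorem 2 is an exact test for symmetric, proportional responses. Theorem 3 gives explicit bounds on delegation and gains that do not depend on the size of the tree. Proposition 4 restores small losses and circuit constraints under the restrictions stated in the abstract.

*Paper Organization:* Section II describes the controller. Section III states the results and their consequences for tuning. Section IV gives examples, and Section V concludes. Proofs are in the Appendix.

## II. Overview of the Multi-Area Controller

### A. Closed-Loop Model

The areas $1,\dots,N$ form a tree rooted at area 1. Area $i$ has parent $\mathsf P(i)$, children $\mathsf C(i)$ and subtree $\mathcal T_i$, which includes $i$. Its multipliers $d_i\ge0$ and its DER and VDER set-points $x_i$ obey

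$$
\begin{aligned}
d_i^+&=\Big[d_i+\boldsymbol\alpha_i\Big(G_ix_i+\sum_j\Delta_{ij}x_j+c_i-R_id_i\Big)\Big]_+,\\
x_i&=\arg\min_x\;F_i(x)+d_i^{\mathsf T}G_ix .
\end{aligned}\tag{1}
$$

The gains $\boldsymbol\alpha_i$ and regularizations $R_i$ are positive diagonal matrices. The cost $F_i$ includes the primal regularization and the indicator of the capacity set. It is closed, proper and $m_i$-strongly convex. The constant $c_i$ contains the loads and limits.

The matrix $G_i\neq0$ is the local model, and $\Delta$ is everything that the local models omit. In the notation of [1], $G_i=\mathbf C_i\mathbf K_i$ and $\Delta_{ii}=\mathbf C_i(\mathbf K_{ii}-\mathbf K_i)$. For $j\ne i$, $\Delta_{ij}=\mathbf C_i\mathbf K_{ij}$, with $\mathbf D_i$ added when $j=\mathsf P(i)$. We write $G,R,\boldsymbol\alpha$ for the block diagonal matrices.

We call (1) *globally exponentially stable* (GES) if it has an equilibrium $d^\star$ and constants $C$ and $q<1$ such that $\|d(k)-d^\star\|\le Cq^k\|d(0)-d^\star\|$ for all $d(0)\ge0$. The equilibrium is then unique.

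### B. The Existing Guarantee

Define

$$
\mathsf N_{ij}=\frac{\|\Delta_{ij}\|\|G_j\|}{m_j},\qquad
\mathsf M=\operatorname{diag}(\lambda_{\min}(R_i))-\mathsf N,\qquad
\mathsf L=\|R\|+\frac{\|G+\Delta\|\|G\|}{\min_i m_i}.
$$

Theorem IV.1 of [1] gives GES when

$$
\mathsf M+\mathsf M^{\mathsf T}\succ0,\qquad
\frac{\lambda_{\max}(\boldsymbol\alpha)^2}{\lambda_{\min}(\boldsymbol\alpha)}<\frac{\lambda_{\min}(\mathsf M+\mathsf M^{\mathsf T})}{\mathsf L^2}.\tag{2}
$$

The constants printed in the arXiv version differ from those its proof supports. For instance, $\|R_i\|$ appears where $\lambda_{\min}(R_i)$ is needed. The constants above are at least as favorable to [1] as the corrected ones.

### C. The Tracking Loop

The following structure is not needed for Theorem 1.

**Assumption 1.**

1. Each device cost is a function of active power plus a function of reactive power. Each capacity set is a box, possibly unbounded.
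2. Every area tracks its set-points. The two multipliers of each tracking constraint share one gain and one regularization.
3. Interface flows are lossless. Up to constants, the local model predicts the sum of the area's DER and VDER set-points, and the measurement is the sum of the physical DER set-points in its subtree.

Without voltage and current constraints, (1) then splits into an active and a reactive *channel*. Each has the form

$$
\mu_i^+=[\mu_i+\alpha_i(e_i-E_i-r_i\mu_i)]_+,\qquad
\lambda_i^+=[\lambda_i+\alpha_i(-e_i-E_i-r_i\lambda_i)]_+,\tag{3}
$$

where $e_i$ is the tracking error and $E_i\ge0$ is the tolerance.

Each device in area $i$ responds to the price $\pi_i=\mu_i-\lambda_i$ through a nondecreasing Lipschitz curve. Let $U_i$ be the sum of the curves of its physical DERs, and let $\Psi_j$ be the curve of the VDER representing child $j$. Then

$$
e_i=s_i-z_i,\qquad s_i=\Psi_i(\pi_{\mathsf P(i)}),\qquad z_i=\sum_{k\in\mathcal T_i}U_k(\pi_k)+\text{load}_i,\tag{4}
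$$

except that $s_1$ is the constant request of the transmission operator.

The total command of area $i$ is $h_i=U_i+\sum_{j\in\mathsf C(i)}\Psi_j$, with Lipschitz constant $L_i$. We call $h_i$ *symmetric* if $h_i-h_i(0)$ is odd. This holds for even costs with symmetric limits, as in the case studies of [1], and for quadratic costs without limits.

A tuning is *$\kappa$-admissible* if, for every $i$,

$$
\alpha_i>0,\qquad r_i>0,\qquad \alpha_ir_i<1,\qquad \alpha_iL_i\le\kappa(1-\alpha_ir_i).
$$

This condition is local. It allows arbitrarily small $r_i$ and arbitrary ratios between the gains of different areas.

## III. Stability Analysis and Tuning

### A. General Feeders

Define the dimensionless constants

$$
b_i=\frac{\|R_i^{-1/2}G_i\|}{\sqrt{m_i}},\qquad
\varepsilon_{ij}=\frac{\|R_i^{-1/2}\Delta_{ij}\|}{\sqrt{m_j}}.
$$

Put $\bar b_i=\min\{b_i,1\}$, $\gamma_i=\bar b_i/(1+\bar b_i^2)$ and $\Gamma_{ij}=\gamma_i\varepsilon_{ij}$. Write $\operatorname{spr}$ for the spectral radius.

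**Theorem 1 (Sharp Norm Test).**

(a) *If $\operatorname{spr}(\Gamma)<1$, then (1) is GES for all gains satisfying*

$$
\boldsymbol\alpha_i^{-1}\succeq R_i+G_iG_i^{\mathsf T}/m_i,\qquad i=1,\dots,N.\tag{5}
$$

(b) *Given $b_i>0$ and $\varepsilon_{ij}\ge0$ with $\operatorname{spr}(\Gamma)\ge1$, some system (1) whose constants do not exceed these values has a continuum of equilibria.*

(c) *The first condition in (2) implies $\operatorname{spr}(\Gamma)<1$. If $\boldsymbol\alpha$ satisfies the second, then $\boldsymbol\alpha/2$ satisfies (5).*

Since $\gamma_i\le1/2$, regularization quadratic in the mismatch is enough, whereas (2) needs it to be linear in the mismatch. The gain bound (5) does not shrink as the stability margin closes.

### B. An Exact Test for the Tracking Loop

Even Theorem 1 cannot certify a hierarchy with small regularization. Under Assumption 1, a VDER appears in the local model but injects no power. Its column in the tracking rows of $\Delta_{ii}$ is therefore the negative of that in $G_i$. Hence $b_i,\varepsilon_{ii}\ge\sqrt{2/(r_im_i)}$ in every area with a child, and

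$$
r_im_i\le\tfrac12\quad\Longrightarrow\quad\Gamma_{ii}\ge1.\tag{6}
$$

To pass this barrier we use the tree. Give each non-root area a *delegation ratio* $g_j>0$, and assign *lags* $\varphi_i\in[0,\pi/2)$ from the leaves upward. An area whose children have lags *passes* if

$$
\sum_{j\in\mathsf C(i)}g_j(\sec\varphi_j-1)<2.\tag{7}
$$

Its lag is then the zero in $[0,\pi/2)$ of

$$
f_i(\psi)=2\sin\psi-\sum_{j\in\mathsf C(i)}g_j\big(\sec\varphi_j+\tan\varphi_j\cos\psi-\sin\psi\big).\tag{8}
$$

This zero exists and is unique because $f_i$ is strictly increasing, $f_i(0)\le0$, and (7) says $f_i(\pi/2)>0$. Leaves pass with lag zero.

**Theorem 2 (Lag Test).** *Consider a channel (3)–(4) in which every $h_i$ is symmetric and nonconstant, and every $\Psi_j-g_jU_{\mathsf P(j)}$ is constant. The following are equivalent.*

(i) *Every area passes.*

(ii) *There is $\kappa>0$ such that the channel is GES for every $\kappa$-admissible tuning and all loads, requests and tolerances.*

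*When (i) holds, $\kappa$ can be chosen to depend only on the tree and the ratios.*

The hypotheses on the curves hold automatically for quadratic costs without limits, if each area has a physical DER. They also allow saturation. The angle $\varphi_i$ measures how far the interface power of area $i$ can lag its own DERs under unfavorable downstream gains. Each area reports only this number to its parent.

### C. A Rule for Arbitrary Depth

We now weaken proportionality. A channel *delegates at most $\theta$* if there are $g_j>0$ such that, for all $i$, all $j\in\mathsf C(i)$ and all $\pi'\ge\pi$,

$$
\Psi_j(\pi')-\Psi_j(\pi)\le g_j\big(U_i(\pi')-U_i(\pi)\big),\qquad
\frac{\bar g_i}{1+\bar g_i}\le\theta,
$$

where $\bar g_i=\sum_{j\in\mathsf C(i)}g_j$. In particular, a VDER may saturate before the physical DERs do.

**Theorem 3 (Delegation Threshold).**

(a) *Suppose a channel (3)–(4) on any tree delegates at most $\theta$. It is GES for every $\kappa$-admissible tuning and all loads, requests and tolerances if either*

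- *every $h_i$ is symmetric and $4\theta^2+2\kappa<1$, or*
- *$4\theta^2+\frac83\kappa<\frac5{18}$, with no symmetry assumption.*

(b) *For every $\theta\in(1/2,1)$, there is a chain with quadratic costs and no limits that delegates at most $\theta$ and for which no $\kappa>0$ has this property.*

For example, $\theta=1/4$ and $\kappa=1/100$ work for asymmetric costs and limits.

### D. Losses and Circuit Constraints

Now add a term $\Lambda x$ to the measured interface powers, and allow voltage and current constraints. Let $G_c$ and $A_c$ be the rows of $G$ and $G+\Delta$ for these constraints. Let $R_c$ and $\boldsymbol\alpha_c$ be the corresponding diagonal blocks, with $\boldsymbol\alpha_cR_c\preceq I$.

**Proposition 4.** *Suppose each channel satisfies the hypotheses and condition (i) of Theorem 2 with $\kappa$ sufficiently small, or the hypotheses of Theorem 3(a). Let the tuning be $\kappa$-admissible. There is $\bar\varepsilon>0$, independent of the tuning, loads, requests and tolerances, such that if*

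$$
\|\Lambda\|\le\bar\varepsilon,\qquad \|R_c^{-1/2}A_c\|\,\|R_c^{-1/2}G_c\|\le\bar\varepsilon,\tag{9}
$$

*then an equilibrium exists and all trajectories are bounded. The system is GES if, in addition, some equilibrium violates no voltage or current limit, or all costs are quadratic and there are no capacity limits.*

Thus only the circuit multipliers are subject to a lower bound on regularization.

### E. Practical Tuning Guidelines

1) *General feeders:* Increase the regularization until $\operatorname{spr}(\Gamma)<1$. Each area then selects its gains from (5).

2) *Accurate tracking:* Where Theorem 2 applies, evaluate (7)–(8). If all areas pass, the tracking regularization can be as small as desired. Otherwise some arbitrarily small gains destabilize the loop at small regularization, so low gain alone is not a safe rule.

3) *VDER costs:* Let $F$ be the infimal convolution of the parent's physical DER costs, limits included. The VDER cost $g_jF(s/g_j)$ gives $\Psi_j=g_jU_{\mathsf P(j)}$, so any ratio can be implemented. Lower ratios move more of the steady-state effort upstream.

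## IV. Case Studies

These examples evaluate the conditions analytically.

### A. A Single Area

Take $m=1$, $R=rI$, $\|G\|=1$ and $\|\Delta\|=0.1$. Condition (2) needs $r>0.1$, and its gain bound vanishes as $r\downarrow0.1$. Theorem 1 needs only $r>0.0025$ and allows every gain up to $1/(1+r)$.

### B. The IEEE-123 Hierarchy

In [1], this feeder has six areas with four identical DERs each. Area 1 has children 2 and 3, area 2 has child 4, and area 3 has children 5 and 6. We consider its lossless tracking loop, without primal regularization or the filters and proportional-derivative terms used in the simulations of [1].

The aggregate VDER cost recommended in [1], with summed capacities, gives $g_j=|\mathcal T_j|$. Then (8) gives $\sin\varphi_2=1/3$ and $\sin\varphi_3=1/2$. At the root,

$$
2\big(3/\sqrt8-1\big)+3\big(2/\sqrt3-1\big)\approx0.59<2.
$$

So Theorem 2 certifies this loop at low gain, including at the value $r_i=10^{-6}$ used in [1]. Since $m_i\le80$ here, (6) shows that condition (2) would need a value more than 6000 times larger.

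### C. A Chain of Identical Areas

For a chain of such areas under the same VDER rule, counted from the leaf, we obtain:

| Level | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Ratio of child | – | 1 | 2 | 3 | 4 |
| Left side of (7) | 0 | 0 | 0.12 | 1.01 | 9.69 |
| Lag | 0° | 19.5° | 41.5° | 73.0° | fails |

On these chains, the rule permits independent low-gain tuning at arbitrarily small regularization exactly when there are at most four levels.

## V. Conclusions

We have given a worst-case sharp norm test for the controller of [1]. For its lossless tracking loop with symmetric, proportional responses, we have determined exactly when small gains can be chosen independently at arbitrarily small regularization.

Three questions remain open. For asymmetric responses, our results place the delegation threshold only between $\sqrt{10}/12\approx0.26$ and $1/2$. Binding circuit limits combined with DER saturation are shown to be GES only under Theorem 1. Finally, the model omits DER dynamics, filters and proportional-derivative action.

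## Appendix

A tilde denotes the deviation from an equilibrium value. Write $D_f(p,p')=f(p)-f(p')-\nabla f(p')^{\mathsf T}(p-p')$. If $F$ is closed, proper and 1-strongly convex, then $\nabla F^*(p)$ minimizes $F(x)-p^{\mathsf T}x$, is 1-Lipschitz in $p$, and satisfies [15, Ch. 5]

$$
\tfrac12\|\nabla F^*(p)-\nabla F^*(p')\|^2\le D_{F^*}(p,p')\le\tfrac12\|p-p'\|^2.\tag{10}
$$

### A. Proof of Theorem 1

*Part (a).* In the variables $R_i^{1/2}d_i$ and $\sqrt{m_i}\,x_i$, we may assume $R_i=I$, $m_i=1$, $\|G_i\|=b_i$ and $\|\Delta_{ij}\|=\varepsilon_{ij}$. Put

$$
\Phi_i(d)=\tfrac12\|d\|^2+F_i^*(-G_i^{\mathsf T}d),\qquad v_i=\sum_j\Delta_{ij}x_j+c_i.
$$

Then $d_i^+=[d_i-\boldsymbol\alpha_i(\nabla\Phi_i(d_i)-v_i)]_+$.

We need two elementary estimates. First, for $V,D,X\ge0$ with $X\le b_iD$,

$$
VD-D^2-X^2\le k_i(\gamma_i^2V^2-X^2),\qquad k_i=\frac{1+\bar b_i^2}{2\bar b_i^2}.\tag{11}
$$

This follows from $VD-\frac12(1+\bar b_i^2)D^2\le V^2/(2+2\bar b_i^2)$ and $(1-\bar b_i^2)D^2\ge(1-\bar b_i^2)X^2/\bar b_i^2$.

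Second, choose an entrywise positive matrix above $\Gamma$ with spectral radius $\varrho<1$. Let $l,y$ be its left and right Perron vectors, and put $p_i=l_i/y_i$. Then $\Gamma y\le\varrho y$, and Cauchy–Schwarz gives

$$
\sum_ip_i(\Gamma X)_i^2\le\varrho\sum_{i,j}l_i\Gamma_{ij}X_j^2/y_j\le\varrho^2\sum_jp_jX_j^2.\tag{12}
$$

*Existence.* For fixed $v_i$, area $i$ has one equilibrium, the minimizer of $\Phi_i(d)-v_i^{\mathsf T}d$ over $d\ge0$. For two inputs, the optimality conditions and (10) show that the differences satisfy $\|\delta d_i\|^2+\|\delta x_i\|^2\le\delta v_i^{\mathsf T}\delta d_i$. Since $\|\delta x_i\|\le b_i\|\delta d_i\|$, (11) gives $\|\delta x_i\|\le\gamma_i\|\delta v_i\|$. The map from $x$ to these equilibrium set-points therefore contracts the norm $\max_i\|x_i\|/y_i$. Its fixed point gives an equilibrium of (1).

*Convergence.* Drop the index $i$. The projection inequality and the equilibrium condition give

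$$
\big\langle\boldsymbol\alpha^{-1}(d^+-d)+\nabla\Phi(d)-\nabla\Phi(d^\star),\,\tilde d^+\big\rangle\le\langle\tilde v,\tilde d^+\rangle.\tag{13}
$$

Let $Z=\|\tilde d\|^2+\|\tilde x\|^2$. By the three-point identity [16], (10) and (5),

$$
\begin{aligned}
\langle\nabla\Phi(d)-\nabla\Phi(d^\star),\tilde d^+\rangle
&=D_\Phi(d^\star,d)+D_\Phi(d^+,d^\star)-D_\Phi(d^+,d)\\
&\ge\tfrac12\big(Z+Z^+-\|d^+-d\|_{\boldsymbol\alpha^{-1}}^2\big).
\end{aligned}
$$

Define $J=\frac12(\|\tilde d\|^2_{\boldsymbol\alpha^{-1}}-Z)$. It is nonnegative by (5), because $\|\tilde x\|\le\|G^{\mathsf T}\tilde d\|$. Inequality (13) now yields $J^+-J\le\langle\tilde v,\tilde d^+\rangle-Z^+$.

Put $X_i=\|\tilde x_i\|$, so that $\gamma_i\|\tilde v_i\|\le(\Gamma X)_i$. Applying (11) with $V=\|\tilde v_i\|/\varrho$ gives

$$
J_i^+-J_i\le-(1-\varrho)Z_i^++k_i\big((\Gamma X)_i^2/\varrho-\varrho(X_i^+)^2\big).
$$

By (12), $W=\sum_ip_i(J_i/k_i+\varrho X_i^2)$ satisfies $W^++\eta\|\tilde d^+\|^2\le W$ for some $\eta>0$. Also $0\le W\le C\|\tilde d\|^2$. Hence $(1+\eta/C)W^+\le W$ and $\eta\|\tilde d^+\|^2\le W$, which proves GES.

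*Part (b).* Give each area one scalar constraint, with $R_i=1$, $F_i(x)=x^2/2$, $c_i=0$, $G_i=\bar b_i$ and $\Delta_{ij}=-\varepsilon_{ij}/\operatorname{spr}(\Gamma)$. Let $y\ge0$ be a Perron vector of $\Gamma$. Substitution shows that $d_i=ty_i/\bar b_i$, $x_i=-ty_i$ is an equilibrium for every $t\ge0$.

*Part (c).* Let $\underline r_i=\lambda_{\min}(R_i)$. If $\operatorname{diag}(\underline r)^{-1}\mathsf N$ had spectral radius at least one, its Perron vector would satisfy $y^{\mathsf T}\mathsf My\le0$, contrary to (2). This matrix is similar to $[\mathsf N_{ij}/\sqrt{\underline r_i\underline r_j}]$, which dominates $[\varepsilon_{ij}\gamma_j]$ because $\gamma_j\le b_j$. The last matrix is similar to $\Gamma$, so $\operatorname{spr}(\Gamma)<1$.

Next, (2) gives $\lambda_{\max}(\boldsymbol\alpha)/2<\mathsf M_{ii}/\mathsf L^2\le(\mathsf L-\mathsf N_{ii})/\mathsf L^2$. From $\|G_i\|\le\|G+\Delta\|+\|\Delta_{ii}\|$ we get $\|R_i\|+\|G_i\|^2/m_i\le\mathsf L+\mathsf N_{ii}$. The product of these two bounds is at most one. ∎

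### B. Dissipation of One Multiplier Pair

Put $Q(h,e)=2he+\nu_1h^2+\nu_2e^2$, where

$$
(\nu_1,\nu_2)=\begin{cases}(0,\;2\kappa)&\text{in the symmetric case},\\ \big(\tfrac12,\;\tfrac49+\tfrac{16}3\kappa\big)&\text{in the general case}.\end{cases}
$$

**Lemma 1.** *Consider one pair (3), with a $\kappa$-admissible tuning and an equilibrium $(\mu^\star,\lambda^\star,e^\star)$. Let $q=1-\alpha r$ and $\tilde h=h(\pi)-h(\pi^\star)$. There is a continuous convex $S\ge0$ on the quadrant, vanishing at the equilibrium, such that for every input $e$,*

$$
S^+\le qS+\alpha Q(\tilde h,\tilde e),\qquad S^+\le C(\tilde\mu^2+\tilde\lambda^2+\tilde e^2).\tag{14}
$$

*Proof.* Since $E\ge0$, at most one equilibrium multiplier is positive. Exchanging $\mu$ and $\lambda$ and reversing signs if necessary, assume $\lambda^\star=0$. Thus $\pi^\star=\mu^\star\ge0$.

Let $\alpha n_\mu,\alpha n_\lambda\ge0$ be the corrections added by the projections. Then $n_\mu\mu^+=n_\lambda\lambda^+=0$ and

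$$
\tilde\mu^+=q\tilde\mu+\alpha j_\mu,\quad \tilde\lambda^+=q\tilde\lambda-\alpha j_\lambda,\qquad
j_\mu=\tilde e+\tilde n_\mu,\quad j_\lambda=\tilde e-\tilde n_\lambda.
$$

Define $H(\pi)=\int_{\pi^\star}^{\pi}(h(t)-h(\pi^\star))\,dt$.

*Symmetric case.* Take $S=H(\mu-\lambda)+H(\mu+\lambda)$, which is convex on $\mathbb R^2$. Put $\mu'=\mu^\star+q\tilde\mu+\alpha\tilde e$ and $\lambda'=q\lambda-\alpha\tilde e$. Then $\mu^+=[\mu'-\alpha n_\mu^\star]_+$ and $\lambda^+=[\lambda'-\alpha n^\star_\lambda]_+$.

As $S$ is even in $\lambda$ and $0\le\lambda^+\le|\lambda'|$, replacing $\lambda'$ by $\lambda^+$ does not increase $S$. By symmetry of $h$,

$$
\partial_\mu S(0,\lambda)=2\big(h(0)-h(\pi^\star)\big)\le0.
$$

If $\mu^\star>0$, then $\mu^+=[\mu']_+$. If $\mu^\star=0$, this derivative vanishes and $0\le\mu^+\le[\mu']_+$. In both cases, convexity shows that replacing $\mu'$ by $\mu^+$ does not increase $S$.

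Using convexity once more, together with $S(\mu^\star,0)=0$,

$$
S^+\le S(\mu',\lambda')\le qS\big(\mu+\tfrac\alpha q\tilde e,\;\lambda-\tfrac\alpha q\tilde e\big)
\le qS+2\alpha\tilde h\tilde e+\tfrac{2L\alpha^2}{q}\tilde e^2.
$$

Since $\alpha L/q\le\kappa$, this is the first bound in (14).

*General case.* Split $H=H_++H_-$, where $H_+$ vanishes for $\pi\le\pi^\star$ and $H_-$ vanishes for $\pi\ge\pi^\star$. We claim that

$$
H_\pm(\pi^+)\le H_\pm\big(\pi^\star+q\tilde\pi+\alpha(\tilde e+j_\pm)\big),\tag{15}
$$

where $j_+=j_\lambda$, while $j_-=j_\lambda$ if $\mu^\star>0$ and $j_-=j_\mu$ otherwise.

With $j_\lambda$, the argument on the right is $\pi^+-\alpha\tilde n_\mu$. If $H_+(\pi^+)>0$, then $\mu^+>0$ and so $\tilde n_\mu\le0$. This proves (15) for the nondecreasing function $H_+$. If $\mu^\star>0$, then $\tilde n_\mu\ge0$, which proves it for the nonincreasing function $H_-$. If $\mu^\star=0$, the claim for $H_-$ is the mirror image of that for $H_+$.

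Next let $\ell=n_\lambda^\star\lambda$. Since $\alpha j_\lambda n_\lambda=q\lambda n_\lambda\ge0$,

$$
\ell^+-q\ell=-\alpha n_\lambda^\star j_\lambda\le\alpha j_\lambda\tilde n_\lambda=\alpha j_\lambda(\tilde e-j_\lambda).
$$

When $\mu^\star=0$, the same bound holds for $n_\mu^\star\mu$ and $j_\mu$. Thus, with $y_\pm=j_\pm-\tilde e/2$, we have nonnegative linear functions $\ell_\pm$ satisfying

$$
\ell_\pm^+\le q\ell_\pm+\alpha(\tilde e^2/4-y_\pm^2).\tag{16}
$$

The convexity step from the symmetric case, applied to (15), gives

$$
H_\pm^+\le qH_\pm+\alpha\Big(H_\pm'(\pi)\big(\tfrac32\tilde e+y_\pm\big)+\tfrac\kappa2\big(\tfrac32\tilde e+y_\pm\big)^2\Big).
$$

Use $H_\pm'y_\pm\le\frac38(H_\pm')^2+\frac23y_\pm^2$ and $(\frac32\tilde e+y_\pm)^2\le3\tilde e^2+4y_\pm^2$. Summing over both signs,

$$
H^+\le qH+\alpha\Big(\tfrac32\tilde h\tilde e+\tfrac38\tilde h^2+3\kappa\tilde e^2+\big(\tfrac23+2\kappa\big)(y_+^2+y_-^2)\Big).
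$$

By (16), $S=\frac43\big(H+(\frac23+2\kappa)(\ell_++\ell_-)\big)$ satisfies the first bound in (14).

For the second bound, the update is Lipschitz and $H(t)\le L(t-\pi^\star)^2/2$. The linear terms obey

$$
n_\lambda^\star\lambda^+=n_\lambda^\star[q\lambda-\alpha\tilde e-\alpha n_\lambda^\star]_+\le\frac{(\lambda+\alpha|\tilde e|)^2}{4\alpha},
$$

and likewise for $\mu$ when $\mu^\star=0$. ∎

### C. Weights on the Tree

**Lemma 2.** *Assume the hypotheses of Theorem 3(a), or the hypotheses and condition (i) of Theorem 2 with $\kappa$ small enough in terms of the tree and the ratios. There are weights $w_i>0$, depending only on the tree, the ratios and the constants $\theta,\kappa$, such that*

$$
\sum_iw_iQ(\tilde h_i,e_i^\circ)\le-4\|\tilde h\|^2.\tag{17}
$$

*Here $\tilde h$ and $e^\circ$ are the changes in the commands and in the errors (4) between any two price vectors.*

*Proof.* In this proof $u_i,h_i,s_i,z_i,e_i$ denote changes, with $u_i$ the change in $U_i$. Thus $z_i=u_i+\sum_jz_j$ and $s_1=0$. Sums over $j$ run over $\mathsf C(i)$. The weights and the constant $\eta>0$ are rescaled at each induction step.

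*Setting of Theorem 2.* Here $s_j=g_ju_i$. Working down from the root and using continuity, choose $\vartheta_i\in(\varphi_i,\pi/2)$ so that $f_i(\vartheta_i)>0$ still holds when each $\varphi_j$ in (8) is replaced by $\vartheta_j$. With $\psi=\vartheta_{\mathsf P(i)}$, or $\psi=0$ at the root, put

$$
a_i=\tfrac12(1+\tan\vartheta_i\tan\psi),\qquad \rho_i=\tfrac12(\sec\vartheta_i+\tan\vartheta_i\sec\psi).
$$

Then $\rho_i>a_i>0$ and $\rho_i^2+a_i(1-a_i)=\rho_i\sec\vartheta_i$. The choice of angles says that

$$
P_i:=\sum_jg_j\rho_j<\sin\vartheta_i\Big(1+\sum_jg_ja_j\Big).\tag{18}
$$

We prove by induction from the leaves that, for arbitrary $s_i$,

$$
\sum_{k\in\mathcal T_i}w_ku_ke_k\le\rho_i^2s_i^2-(z_i-a_is_i)^2-\eta\sum_{k\in\mathcal T_i}u_k^2.\tag{19}
$$

Let $y=(1+\sum_jg_ja_j)u_i$ and $\sigma=\sin\vartheta_i$, so that $z_i-y=\sum_j(z_j-a_js_j)$. Multiply (19) for child $j$ by $P_i/(g_j\rho_j)$ and sum. Cauchy–Schwarz and (18) give

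$$
\sum_{k\in\mathcal T_i\setminus\{i\}}w_ku_ke_k\le\sigma^2y^2-(z_i-y)^2-\eta\sum_{k\in\mathcal T_i}u_k^2.\tag{20}
$$

This also holds at a leaf, where $z_i=y=u_i$.

Drop the index $i$. Substituting $s=z+e$, write $\rho^2s^2-(z-as)^2=Ae^2+2Bez+Dz^2$. Then

$$
A=\rho^2-a^2>0,\qquad B=\rho\sec\vartheta,\qquad AD=B^2-\rho^2=\sigma^2B^2.
$$

With $\tau=B/A$, maximizing over $y$ gives

$$
2ye+\tau\big(\sigma^2y^2-(z-y)^2\big)
\le\frac{e^2/\tau+2ez+\tau\sigma^2z^2}{1-\sigma^2}
=\frac{\rho^2s^2-(z-as)^2}{B(1-\sigma^2)}.
$$

Since $y$ is a positive multiple of $u_i$, adding $2ye$ to $\tau$ times (20) proves (19).

At the root we obtain $\sum_kw_ku_ke_k\le-\eta\|u\|^2$. Finally, $h_i=(1+\bar g_i)u_i$ and $\|e\|\le C\|u\|$. The terms $2\kappa e_i^2$ are therefore absorbed for small $\kappa$, and rescaling gives (17).

*Setting of Theorem 3(a).* Both conditions read $4\theta^2<(1-\nu_1)(1-\nu_2)$. In particular $\bar g_i<1$. With $\rho^2=2/(1-\nu_2)$, we prove inductively that

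$$
\sum_{k\in\mathcal T_i}w_kQ(h_k,e_k)\le\rho^2s_i^2-e_i^2-\eta\sum_{k\in\mathcal T_i}h_k^2.\tag{21}
$$

Each $s_j$ lies between $0$ and $g_ju_i$. Hence $\sum_js_j=tu_i$ for some $t\in[0,\bar g_i]$. As $t/(1+t)^2$ increases on $[0,1]$,

$$
\bar g_i\sum_j\frac{s_j^2}{g_j}\le\bar g_itu_i^2=\frac{\bar g_it}{(1+t)^2}h_i^2\le\theta^2h_i^2.
$$

Also $\sum_je_j=h_i+e_i-s_i$. Sum (21) over the children with weights $\bar g_i/g_j$. By Cauchy–Schwarz, the right side is at most $\rho^2\theta^2h_i^2-(h_i+e_i-s_i)^2$, plus the negative $\eta$ terms. At a leaf this expression is nonnegative, so it bounds the empty sum.

Since $(h+e)^2\le2(h+e-s)^2+2s^2$,

$$
Q(h,e)+2\big(\rho^2\theta^2h^2-(h+e-s)^2\big)\le2s^2-(1-\nu_2)e^2-(1-\nu_1-2\rho^2\theta^2)h^2.
$$

The last bracket is positive by hypothesis. Dividing by $1-\nu_2$ proves (21), and the root case gives (17). ∎

### D. Proof of Proposition 4, Theorem 3(a) and Sufficiency in Theorem 2

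The statements about a single channel follow from the argument below with $\Lambda=0$ and the circuit terms omitted.

Write $d=(d_t,d_c)$ for the tracking and circuit multipliers. Let $d^\star$ be an equilibrium for loads and circuit offsets that differ from the actual ones by a vector $\delta$. Assume that $d_c^\star=0$, or that the costs are quadratic without limits. Constants $C,C_1$ depend only on the weights, $\kappa$, the tree, the numbers of devices and the $m_i$. Constants $C'$ may also depend on the tuning.

Put $\xi=R_c^{1/2}\tilde d_c$ and $a=\|R_c^{-1/2}A_c\|$. Choose $b>0$ with $b\ge\|R_c^{-1/2}G_c\|$ and $ab\le\bar\varepsilon$, and let $Y=b\|\xi\|$.

Let $x^\circ$ be the set-points produced by $(d_t,d_c^\star)$. Under either assumption, $x^\circ-x^\star$ is the change given by the curves of Section II-C. Devices sharing a price move in the same direction, so $\|x^\circ-x^\star\|\le\|\tilde h\|$ and $\|e^\circ\|\le C\|\tilde h\|$. Also $\|x-x^\circ\|\le CY$. For $\bar\varepsilon\le1$, it follows that

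$$
\|\tilde x\|\le\|\tilde h\|+CY,\qquad \|\tilde e-e^\circ\|\le C\big(Y+\bar\varepsilon\|\tilde h\|+\|\delta\|\big).
$$

Let $V_t=\sum_iw_iS_i/\alpha_i$ and $q=\max_i(1-\alpha_ir_i)$, both taken over the two channels. For small $\bar\varepsilon$, Lemmas 1 and 2 and Young's inequality give

$$
V_t^+\le qV_t-2\|\tilde h\|^2+C_1Y^2+C\|\delta\|^2.
$$

Let $v=R_c^{-1/2}(A_c\tilde x+\delta_c)$, and let $\beta_l\in(0,1]$ be the diagonal entries of $\boldsymbol\alpha_cR_c$. Then $|\xi_l^+|\le(1-\beta_l)|\xi_l|+\beta_l|v_l|$. By convexity of the square, $V_c=\sum_l\xi_l^2/\beta_l$ satisfies

$$
b^2V_c^+\le b^2V_c-Y^2+2\bar\varepsilon^2\|\tilde x\|^2+C'\|\delta\|^2.
$$

After reducing $\bar\varepsilon$ in terms of $C$ and $C_1$ only,

$$
(V_t+3C_1b^2V_c)^+\le qV_t+3C_1b^2V_c-\|\tilde h\|^2-C_1Y^2+C'\|\delta\|^2.
$$

Moreover $b^2V_c\le C'Y^2$, and (3) gives

$$
\|\tilde d_t^+\|^2\le q\|\tilde d_t\|^2+C'\big(\|\tilde h\|^2+Y^2+\|\delta\|^2\big).
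$$

Hence, for small $\eta>0$, the function $W=V_t+3C_1b^2V_c+\eta\|\tilde d_t\|^2$ satisfies

$$
W^+\le q'W+C'\|\delta\|^2,\qquad q'<1.\tag{22}
$$

It is continuous, convex, and bounded below by a positive multiple of $\|\tilde d\|^2$.

First take $d^\star=0$, which is an equilibrium for suitable loads and offsets. By (22), trajectories are bounded, and every large sublevel set of $W$ in the orthant is compact, convex and invariant. Brouwer's theorem gives an equilibrium of the actual system.

Now let $d^\star$ be an actual equilibrium as in the last sentence of the proposition. If it violates no circuit limit, then $d_c^\star=0$. So (22) applies with $\delta=0$. The second bound in (14) gives $W(d(1))\le C'\|\tilde d(0)\|^2$, and GES follows. ∎

### E. Proof of Necessity in Theorem 2

Write the linear relations $s_j=g_ju_{\mathsf P(j)}$, $s_1=0$, $z_k=\sum_{l\in\mathcal T_k}u_l$ and $e=s-z$ as $e=-\mathsf Au$. Let $\mathrm i$ be the imaginary unit. If some area fails, we construct $\beta\ge0$ and a complex $u\ne0$ with

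$$
\mathrm iu_k=\beta_ke_k\quad\text{for all }k.\tag{23}
$$

For a passing area $j$, consider the circle through $0$ and $1$ with center $\exp(-\mathrm i\varphi_j)/(2\cos\varphi_j)$. Let $\mathcal K_j$ be its part in the open lower half-plane, together with $0$. For $0\le\psi\le\pi/2$, it contains

$$
T_j(\psi)=\frac{\exp(-\mathrm i\varphi_j)-\mathrm i\exp(-\mathrm i\psi)}{2\cos\varphi_j}.
$$

If the children of area $k$ pass, put $Y_k(\psi)=1+\sum_{j\in\mathsf C(k)}g_jT_j(\psi)$. Direct calculation gives

$$
\exp(\mathrm i\psi)Y_k(\psi)=\cos\psi+\sum_j\frac{g_j\cos(\psi-\varphi_j)}{2\cos\varphi_j}+\frac{\mathrm i}2f_k(\psi).\tag{24}
$$

*Claim.* If area $k$ passes and $T\in\mathcal K_k$, then (23) can be solved on $\mathcal T_k$ with input $s_k=1$ and $z_k=T$.

For $T=0$, set all gains and all $u_l$ in the subtree to zero. Otherwise set $u_k=1$. By induction and scaling, solve each child subtree with $s_j=g_j$ and $z_j=g_jT_j(\varphi_k)$. By (24), $z_k=Y_k(\varphi_k)$ is nonzero and has argument $-\varphi_k$.

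For $\beta_k>0$, equation (23) at $k$ holds exactly when

$$
\frac{s_k}{z_k}=1+\frac{\mathrm i\exp(\mathrm i\varphi_k)}{\beta_k|z_k|}.
$$

As $\beta_k$ varies, this traces the image of $\mathcal K_k\setminus\{0\}$ under $T\mapsto1/T$. Choosing $\beta_k$ and rescaling $u$ proves the claim.

Now let area $k$ fail (7) while all its descendants pass. We have

$$
\operatorname{Re}Y_k(\psi)=1+\tfrac12\sum_jg_j(1-\sin\psi\sec\varphi_j),\qquad
\operatorname{Im}Y_k(\psi)=-\tfrac12\sum_jg_j\frac{\sin\varphi_j+\cos\psi}{\cos\varphi_j}.
$$

The real part is positive at $0$ and nonpositive at $\pi/2$, so it vanishes at some $\psi$. The imaginary part is negative there, because failure forces some $\varphi_j>0$.

Set $u_k=1$ and $\beta_k=1/|Y_k(\psi)|$. Solve the child subtrees with $s_j=g_j$ and $z_j=g_jT_j(\psi)$, and set $u_l=\beta_l=0$ outside $\mathcal T_k$. This solves (23). Consequently, for every $t>0$, the matrix $I-t\operatorname{diag}(\beta)\mathsf A$ has the eigenvalue $1+\mathrm it$, which lies outside the unit circle.

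Each $U_l$ is Lipschitz, symmetric and nonconstant, so it has a derivative $\sigma_l>0$ at some $\pi_l^\star>0$. For any tuning, choose the loads so that $e_l^\star=E_l+r_l\pi_l^\star$. Then $(\mu,\lambda)=(\pi^\star,0)$ is an equilibrium. Near it, the face $\lambda=0$ is invariant, and the Jacobian on that face is similar to

$$
I-\operatorname{diag}(\alpha_lr_l)-\operatorname{diag}(\alpha_l\sigma_l)\mathsf A.
$$

Given $\kappa>0$, choose $t$ small, then $\alpha_l>0$ close to $t\beta_l/\sigma_l$, and then $r_l>0$ small. The tuning is $\kappa$-admissible, and by continuity the Jacobian has an eigenvalue outside the unit circle. By the chain rule, exponential stability would force the powers of this Jacobian to decay. Hence (ii) fails. ∎

### F. Proof of Theorem 3(b)

Take a chain with quadratic costs and all ratios equal to $g=\theta/(1-\theta)>1$. By (8), a parent's lag is positive and increases with its child's lag. The lags therefore increase from the leaf upward.

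If chains of every length passed, the lags would converge to some $\varphi$, with $\varphi<\pi/2$ by (7). Taking limits in (8) would give $g=\sin2\varphi\le1$, a contradiction. So some chain fails, and Theorem 2 applies. ∎
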